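\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\FB}{\operatorname{FB}}
\newcommand{\GFT}{\operatorname{GFT}}
\newcommand{\GSOM}{\operatorname{GSOM}}
\newcommand{\GBOM}{\operatorname{GBOM}}
\newcommand{\GRO}{\operatorname{GRO}}
\newcommand{\gRO}{\gamma_{\mathrm{RO}}}
\newcommand{\dd}{\,\mathrm d}

\title{Beyond $1/e$: The Generalized Random-Offerer Mechanism\\ in Matching Markets with Substitutes}
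\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bei, Wu, and Zhou proved that the Generalized Random-Offerer (GRO) mechanism obtains a $1/e$ fraction of first-best gains from trade (GFT) in downward-closed matching markets. They showed that a knapsack constraint makes this bound tight, and left open the guarantee for ordinary bipartite matching.
We prove two results for independent nonnegative values and costs with finite means.
First, GRO obtains at least $3/8$ of first-best GFT whenever the agents on one side are substitutes. This covers every bipartite graph with an arbitrary matroid constraint on one side.
Second, over markets in which all matchings of the graph are feasible, the worst-case guarantee of GRO is \emph{exactly} that of the random-offerer mechanism in bilateral trade.
This common value lies in $[3/8,\,0.436944)$, where the upper bound is due to Shang and Chen. We do not determine it numerically.
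An analysis of profits alone cannot pass $1/e$, so both proofs account for information rents.
We distribute the actual GFT of GRO over the first-best edges, where competitors appear as outside options. We then prove a local inequality that includes the rents, and show by a pooling argument that outside options cannot lower the bilateral worst case.
\end{abstract}

\section{Introduction}

A trade between a buyer of value $v$ and a seller of cost $c$ creates surplus $v-c$. The total surplus created in a market is its \emph{gains from trade} (GFT), and the expected GFT of the best feasible set of trades is the \emph{first best}.
When values and costs are private, incentive compatibility, individual rationality and budget balance generally put the first best out of reach, even for one buyer and one seller~\cite{MS83}. One therefore asks how much of it a simple mechanism retains.

For one buyer and one seller, the standard candidate is the \emph{random-offerer} mechanism: a fair coin decides which agent makes a profit-maximizing take-it-or-leave-it offer.
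For independent types, its guarantee was shown to be at least $1/8.23$ by Deng et al.~\cite{DMSW22}, $1/3.15$ by Fei~\cite{Fei22} (see also~\cite{HW25}), and $1/\pi$ by Jo~\cite{Jo26}.

In a \emph{matching market}, the possible trades are the edges of a bipartite graph, and a downward-closed family of matchings is feasible.
Br\"ustle et al.~\cite{BCWZ17} extended the two offering mechanisms to such markets. The extensions are the Generalized Sellers-Offering and Buyers-Offering Mechanisms (GSOM and GBOM), and a fair coin between them is the \emph{Generalized Random-Offerer} mechanism (GRO).
Babaioff et al.~\cite{BRTW26} proved that GRO obtains $1/3.15$ of the first best, and Liu, Qin, and Wang~\cite{LQW26} obtained $1/\pi$ for finite priors.
Bei, Wu, and Zhou~\cite{BWZ26} then proved the bound $1/e$ and showed that it is tight over all downward-closed markets.

Their tight example needs a knapsack constraint, and they leave two questions open: the guarantee of GRO when every matching is feasible, and the guarantee of the random offerer in bilateral trade.
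Their proof bounds only the \emph{profit} of the offering side, and they show that profit can be as small as a $1/e$ fraction already in bilateral trade.
Progress must therefore come from the \emph{information rents}, that is, the utilities of the responding side. The knapsack example shows that competition can destroy these rents.

We show that enough of the rents survive when the agents on one side are substitutes. We also show that the two open questions have the same answer.

\subsection{Our Results}

Throughout, types are independent and nonnegative, with finite means. No regularity is assumed.
GRO is left unchanged, so it remains dominant-strategy incentive compatible, ex-post individually rational, and ex-ante weakly budget balanced~\cite{BCWZ17}.

Buyers are \emph{substitutes} if raising one buyer's bid never lowers the bid that another buyer needs to enter an optimal matching. The definition for sellers is symmetric.

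\begin{theorem}[Approximation, informal]\label{thm:informal-main}
In a downward-closed matching market in which the buyers or the sellers are substitutes, GRO obtains at least $3/8$ of first-best GFT. This holds in particular for every bipartite graph with a matroid constraint on the trading agents of one side.
\end{theorem}

The theorem covers ordinary bipartite matching, double auctions, a cap on the number of trades, and any matroid constraint on pairwise disjoint edges. The previous guarantee for GRO in these markets was $1/e\approx0.3679$.
Some hypothesis on feasibility is necessary, since the tight example of~\cite{BWZ26} consists of disjoint edges under one knapsack constraint.

Our second result is exact. Let $\gRO$ be the worst-case fraction of first-best GFT obtained by the random offerer in bilateral trade.

\begin{theorem}[Tight reduction, informal]\label{thm:informal-tight}
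Over markets in which every matching of the bipartite graph is feasible, the worst-case fraction of first-best GFT obtained by GRO equals $\gRO$.
\end{theorem}

Hence any bound on $\gRO$, however it is proved, holds without loss for all these markets.
Theorem~\ref{thm:informal-main} and the examples of Shang and Chen~\cite{SC26} place the common value in $[3/8,\,0.436944)$.
The formal statements are Theorems~\ref{thm:main} and~\ref{thm:tight}.

\subsection{Technical overview}

\paragraph{Competitors as outside options.}
Consider a first-best edge with value $v$ and cost $c$. Let $\hat c$ be the larger of $c$ and the virtual value that the buyer needs to win in GSOM.
We credit the edge with $v-c$ if her virtual value exceeds $\hat c$, and with $\hat c-c$ otherwise. This is the GFT produced by a seller who makes an optimal offer and can fall back on selling at $\hat c$.
When buyers are substitutes, the GFT of GSOM is at least the sum of these credits.

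\paragraph{A local inequality with rents.}
Fix the types outside an edge. We show that the credit above, plus the buyer's optimal posted-price profit, is at least $3/4$ of the edge's contribution to the first best.
To bound the profit, we construct a distribution of offers from the seller's monopoly profit function. This reduces the claim to an inequality for one seller cost at a time, which follows from three elementary integrals.

\paragraph{Tightness.}
When all matchings are feasible, each edge becomes an independent bilateral instance with one constant outside option for each agent.
To remove the seller's option, we pool her lowest costs into an atom at their average virtual cost. This leaves all higher virtual costs unchanged. For a suitable amount of pooling, the option becomes irrelevant and the instance is at least as hard as before.

\subsection{Other related work}

\paragraph{Second-best guarantees.}
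The optimal incentive-compatible, individually rational and budget-balanced mechanism obtains half of the first best in bilateral trade~\cite{LQRW26}, in downward-closed matching markets~\cite{BLWZ26}, and in additive multidimensional markets~\cite{BCWWX26}. Those theorems concern a different mechanism. GRO does not attain one half~\cite{BDK21,SC26}.

\paragraph{Technical connections.}
We use the edge-selection regions and the profit benchmark of~\cite{BWZ26}, which build on~\cite{BRTW26,BLWZ26}.
The closest result to Theorem~\ref{thm:informal-tight} is the lossless reduction of Liu, Qin, and Wang~\cite{LQW26}. It transfers bounds on an optimized Lagrangian, and its consequence for GRO goes through profits. Ours transfers the actual GFT.
Bilateral instances conditioned on a first-best edge appear in the offering mechanism of Babaioff et al.~\cite{BCGZ18}. Bounding a proposer's profit by a randomized offer follows~\cite{Fei22,HW25}, and changing a seller's distribution through its ironed cost curve is also used in~\cite{Jo26,LQW26}.
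The substitutes property is classical~\cite{Sha62,KC82}. Proposition~\ref{prop:matroid} is a known fact of discrete convex analysis~\cite{Mur03}, which we prove for completeness.

\section{Preliminaries}

We write $a_+=\max\{a,0\}$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$.

\subsection{Model and notation}

A market has finite sets $B$ of buyers and $S$ of sellers, edges $E\subseteq B\times S$, and a nonempty downward-closed family $\cF$ of matchings. It is \emph{unconstrained} if $\cF$ contains every matching of $E$.
The values $v_i\ge0$ and costs $c_j\ge0$ are independent, with known distributions of finite mean.
The GFT of a matching $M$ is $\sum_{(i,j)\in M}(v_i-c_j)$.
All ties between matchings are broken by an arbitrary fixed order on $\cF$. The first-best matching $M^*$ maximizes GFT over $\cF$, and $\FB$ is its expected GFT.

We represent a value as $Q_B(\rho)$ and a cost as $Q_S(\sigma)$, with independent uniform \emph{ranks} $\rho,\sigma\in(0,1)$. Here $Q_B$ is nonincreasing, $Q_S$ is nondecreasing, and both are left-continuous.
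Set $R(\rho)=\rho Q_B(\rho)$ and $K(\sigma)=\sigma Q_S(\sigma)$. Both curves are $0$ at $0$ and take their left limits, possibly infinite, at $1$.

Our lemmas about a single buyer and seller are proved for real-valued integrable types. We may therefore exchange the two sides by the \emph{reflection} $(v,c)\mapsto(-c,-v)$.

\subsection{One-sided benchmarks}

\paragraph{Ironed virtual values and costs.}
The ironed virtual value $\Phi(\rho)$ is the slope of the least concave majorant of $R$. The ironed virtual cost $\Psi(\sigma)$ is the slope of the greatest convex minorant $\underline K$ of $K$~\cite{Mye81}.
Almost everywhere, they are finite functions of the type and satisfy $\Phi\le Q_B$ and $\Psi\ge Q_S$.

A seller of cost $u\in\R$ has monopoly profit
\[
 H(u):=\max_{0\le q\le1}\bigl(R(q)-uq\bigr).
\]
The maximum exists because $R$ is upper semicontinuous. Let $\xi(u)$ be the smallest maximizer.
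Then $H$ is nonnegative and convex, $\xi$ is nonincreasing, and $H'=-\xi$ almost everywhere. Apart from at most one rank,
\begin{equation}\label{eq:xi}
 \Phi(\rho)>u\iff\rho<\xi(u).
\end{equation}

\paragraph{GSOM and GBOM.}
GSOM selects the matching in $\cF$ that maximizes $\sum_{(i,j)\in M}(\Phi_i-c_j)$, and GBOM the one that maximizes $\sum_{(i,j)\in M}(v_i-\Psi_j)$. Both use threshold payments. GRO runs each with probability $1/2$.

\paragraph{Edge-selection regions.}
Fix an edge $e=(i,j)$ and the ranks $\omega$ of all other agents. Let $\cD_e^\omega\subseteq(0,1)^2$ be the set of ranks $(\rho,\sigma)$ of $i$ and $j$ for which $e\in M^*$.
A set $\cD\subseteq(0,1)^2$ is a \emph{down-set} if it is closed under decreasing either coordinate. Write $\ell_B(\sigma)$ for the length of its section at $\sigma$, and $\ell_S(\rho)$ for the length of its section at $\rho$. Define
\[
 P_B(\cD):=\int_0^1\sup_{0\le y<\ell_S(\rho)}\bigl(yQ_B(\rho)-K(y)\bigr)\dd\rho,
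\]
where an empty supremum is $0$. Define $P_S(\cD)$ by reflection. Inside integrals we abbreviate $v=Q_B(\rho)$ and $c=Q_S(\sigma)$.

\begin{proposition}[{\cite[Propositions 2.1, 2.2, 3.2 and 3.6]{BWZ26}}]\label{prop:known}
In every market, each $\cD_e^\omega$ is a measurable down-set, and
\begin{gather*}
 \FB=\sum_{e\in E}\E_\omega\int_{\cD_e^\omega}(v-c)\dd\rho\dd\sigma,\\
 \E[\GFT(\GBOM)]\ge\sum_{e\in E}\E_\omega P_B(\cD_e^\omega),\qquad
 \E[\GFT(\GSOM)]\ge\sum_{e\in E}\E_\omega P_S(\cD_e^\omega).
\end{gather*}
\end{proposition}

\section{A \texorpdfstring{$3/8$}{3/8} Guarantee for Markets with Substitutes}

For scores $w\in\R^B$ and $z\in\R^S$, let
\[
 V(w,z):=\max_{M\in\cF}\sum_{(i,j)\in M}(w_i-z_j).
\]
As a function of $w_i$, this is a constant plus $(w_i-\theta_i)_+$, for a \emph{critical score} $\theta_i=\theta_i(w_{-i},z)\in(-\infty,\infty]$.
Buyer $i$ is matched by every maximizer if $w_i>\theta_i$, and by none if $w_i<\theta_i$.

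\begin{definition}
The buyers are \emph{substitutes} if $\theta_i(w_{-i},z)$ is nondecreasing in $w_{-i}$ for every $i$ and $z$. The sellers are substitutes if this holds in the reflected market.
\end{definition}

This is a property of $\cF$ alone.

\begin{theorem}[Main theorem]\label{thm:main}
Consider a finite downward-closed matching market with independent nonnegative types of finite mean. If the buyers are substitutes, or the sellers are substitutes, then
\[
 \E[\GFT(\GRO)]\ge\frac38\,\FB.
\]
\end{theorem}

Section~\ref{sec:credit} distributes the GFT of GSOM over the first-best edges. Section~\ref{sec:local} states the local inequality and derives the theorem from it. Section~\ref{sec:local-proof} proves the inequality.

\subsection{Critical scores on first-best edges}\label{sec:credit}

We first check that the hypothesis covers one-sided matroid constraints.

\begin{proposition}[Matroid constraints]\label{prop:matroid}
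Suppose $\cF$ consists of all matchings of $E$ whose matched sellers are independent in a given matroid on $S$. Then the buyers are substitutes. By reflection, a matroid constraint on the buyers makes the sellers substitutes.
In an unconstrained market both sides are substitutes, and $\theta_i$ is also nondecreasing in $z$.
\end{proposition}

\begin{proof}
The family $\cF$ is the intersection of two matroids on $E$. One allows at most one edge per buyer. The other requires the edges to have distinct sellers that form an independent set.
The intersection of two matroid polytopes is integral~\cite{Edm70}. Thus $V$ is the optimum over nonnegative edge vectors whose buyer degrees are at most one and whose vector of seller degrees equals a point of the matroid polytope on $S$.
Dualizing this equality with multipliers $y\in\R^S$ gives
\begin{equation}\label{eq:dual}
 V(w,z)=\min_{y}\Bigl\{\sum_{i\in B}\bigl(w_i-\min_{j\in N(i)}y_j\bigr)_+
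 +\int_0^\infty\operatorname{rank}\{j:y_j-z_j>t\}\dd t\Bigr\},
\end{equation}
where $N(i)$ is the neighborhood of $i$ and isolated buyers contribute zero.

The last term is submodular in $y$, because the rank function is submodular. The term of buyer $i$ equals
\[
 \int_\R\Bigl(\1\{w_i>t\}-\1\{w_i>t\text{ and }y_j>t\text{ for all }j\in N(i)\}\Bigr)\dd t .
\]
The integrand is a modular function minus a supermodular one, so this term is submodular in $(w,y)$.
If $y,y'$ are minimizers for $w,w'$, then using $y\vee y'$ and $y\wedge y'$ for $w\vee w'$ and $w\wedge w'$ shows that $V$ is submodular in $w$.
Hence the increment $(w_i-\theta_i)_+=V(w,z)-\lim_{w_i\to-\infty}V(w,z)$ is nonincreasing in $w_{-i}$, as required.

In an unconstrained market, the last term of~\eqref{eq:dual} is $\sum_j(y_j-z_j)_+$, which is submodular in $(y,z)$. The same argument then shows that $V$ is submodular in $(w,z)$, which gives monotonicity in $z$.
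\end{proof}

For an edge $e=(i,j)$, define the \emph{effective cost}
\[
 \hat c_e:=c_j\vee\theta_i(\Phi_{-i},\mathbf c),
\]
where $\Phi_{-i}$ lists the other buyers' virtual values and $\mathbf c$ lists all costs. It does not depend on $v_i$.

\begin{lemma}[Distributing the GFT of GSOM]\label{lem:credit}
Suppose the buyers are substitutes. Then $c_j\le\hat c_e\le v_i$ for every $e=(i,j)\in M^*$, and almost surely
\[
 \GFT(\GSOM)\ge\sum_{e=(i,j)\in M^*}\Bigl(\hat c_e-c_j+(v_i-\hat c_e)\1\{\Phi_i>\hat c_e\}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\theta_i=\theta_i(\Phi_{-i},\mathbf c)$, and let $(i,j)\in M^*$. Downward closedness gives $c_j\le v_i$. Since virtual values are at most values, $\theta_i\le\theta_i(v_{-i},\mathbf c)\le v_i$. This proves the first claim.

Start from the scores $\Phi$. One at a time, raise the score of each buyer $i$ matched in $M^*$ to $\Phi_i\vee\theta_i$.
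Earlier steps can only increase her critical score, so her step does not change $V$.
At the final scores, the edges of $M^*$ with positive weight form a feasible matching. Therefore
\[
 V(\Phi,\mathbf c)\ge\sum_{(i,j)\in M^*}\bigl((\Phi_i\vee\theta_i)-c_j\bigr)_+
 =\sum_{e=(i,j)\in M^*}\bigl((\Phi_i\vee\hat c_e)-c_j\bigr).
\]
The GFT of GSOM equals $V(\Phi,\mathbf c)$ plus the sum of $v_i-\Phi_i\ge0$ over the buyers it matches. These include every buyer with $\Phi_i>\hat c_e$, because $\hat c_e\ge\theta_i$. Adding their terms proves the second claim.
\end{proof}

\subsection{From a local bound to the approximation guarantee}\label{sec:local}

The local inequality of~\cite{BWZ26} states that $P_S(\cD)+P_B(\cD)$ is at least $2/e$ of the GFT on $\cD$, and that constant is sharp. Replacing $P_S(\cD)$ by the credit from Lemma~\ref{lem:credit} allows a larger constant.

\begin{theorem}[Local bound with rents]\label{thm:local}
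Let $Q_B,Q_S$ be integrable quantile functions and $\cD$ a measurable down-set. Let $\hat c$ be a measurable function of $\sigma$ with $Q_S(\sigma)\le\hat c(\sigma)\le Q_B(\rho)$ on $\cD$. Then
\[
 P_B(\cD)+\int_\cD\Bigl(\hat c-c+(v-\hat c)\1\{\Phi(\rho)>\hat c\}\Bigr)\dd\rho\dd\sigma
 \ \ge\ \frac34\int_\cD(v-c)\dd\rho\dd\sigma.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the buyers are substitutes. Given $e$ and $\omega$, the effective cost $\hat c_e$ is a function of $\sigma$ alone. By Lemma~\ref{lem:credit}, it satisfies the hypothesis of Theorem~\ref{thm:local} on $\cD_e^\omega$.
Apply that theorem, average over $\omega$, and sum over $e$. Lemma~\ref{lem:credit} and Proposition~\ref{prop:known} give
\[
 \E[\GFT(\GBOM)]+\E[\GFT(\GSOM)]\ge\tfrac34\FB.
\]
If the sellers are substitutes, use the reflections of Lemma~\ref{lem:credit} and Theorem~\ref{thm:local}, with $P_S$ in place of $P_B$.
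\end{proof}

\subsection{Proof of the local bound}\label{sec:local-proof}

We attach a measure of price offers to each value. If $H(v)>0$, define
\[
 X(v):=\inf_{u<v}\frac{H(u)}{v-u},
 \qquad
 \nu_v(\mathrm db):=\frac{\bigl(X(v)-\xi(b)\bigr)_+}{2H(v)}\,\1\{b<v\}\dd b.
\]
If $H(v)=0$, set $\nu_v=0$. Since $H(u)\ge\rho(Q_B(\rho)-u)$,
\begin{equation}\label{eq:X}
 X(v)\ge\rho\qquad\text{whenever }Q_B(\rho)\ge v.
\end{equation}
Each $\nu_v$ has mass at most $1/2$. Indeed, its density is positive on an interval ending at $v$, and for $u$ in that interval,
\[
 \int_u^v\bigl(X(v)-\xi(b)\bigr)\dd b=X(v)(v-u)-H(u)+H(v)\le H(v).
\]

The analysis of these offers uses the function
\[
 g_t(m,r):=\frac{r(3+r)}{4(m+r)}-\frac{tr}{2}\qquad(m>0,\ r\ge0).
\]

\begin{lemma}[Three integrals]\label{lem:integrals}
Let $I(t):=\int_0^\infty\sup_{r\ge0}g_t(m,r)\dd m$. Then $I(1)<0.242$ and $I(3/4)<0.366$. Moreover, for every $\delta\ge0$,
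\begin{equation}\label{eq:third}
 \int_0^\infty\frac{\delta}{(m+\delta)(1+m)}\dd m\le\frac1{40}+3\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=2t-1>0$ and $m_0=3/(1+\kappa)$. Since $4g_t=r(3-(1+\kappa)m-\kappa r)/(m+r)$, the supremum is zero for $m\ge m_0$. For $m<m_0$, put $n=m+r$. The AM--GM inequality gives
\[
 4g_t=3-m+\kappa m-\kappa n-\frac{m(3-m)}n\le3-m+\kappa m-2\sqrt{\kappa m(3-m)}.
\]
Direct integration, with $m=3\sin^2\vartheta$ in the second integral, gives
\begin{align*}
 \int_0^{m_0}(3-m+\kappa m)\dd m&=\frac92\cdot\frac{1+3\kappa}{(1+\kappa)^2},\\
 \int_0^{m_0}2\sqrt{\kappa m(3-m)}\dd m&=\frac92\Bigl(\sqrt\kappa\arctan\frac1{\sqrt\kappa}+\frac{\kappa(1-\kappa)}{(1+\kappa)^2}\Bigr).
\end{align*}
Thus $I(t)\le\frac98\bigl(1-\sqrt\kappa\arctan(1/\sqrt\kappa)\bigr)$. This is $0.2414\ldots$ for $\kappa=1$ and $0.3650\ldots$ for $\kappa=1/2$.

For~\eqref{eq:third}, let $a=1/40$. The inequality $m(a-\delta)^2\ge0$ rearranges to $\delta/(m+\delta)\le(a^2+m\delta)/(m+a)^2$. So the integral is at most
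\[
 \int_0^\infty\frac{a^2\dd m}{(m+a)^2}+\delta\int_0^\infty\frac{m\dd m}{(m+a)^2(1+m)}
 =a+\delta\Bigl(\frac{\ln(1/a)}{(1-a)^2}-\frac1{1-a}\Bigr).
\]
The coefficient of $\delta$ is $2.85\ldots<3$.
\end{proof}

The next lemma is the main step. It involves no seller distribution.

\begin{lemma}[Fixed-cost inequality]\label{lem:fixed}
Let $u\le t$ be real and let $\ell\in(0,1]$, with $Q_B(\rho)\ge u$ for all $\rho<\ell$. Then, with $v=Q_B(\rho)$,
\[
 \int_0^\ell\Bigl[(v-u)\bigl(\1\{\rho<\xi(u)\}-\tfrac34\bigr)+(v-t)_++\int_{b\ge u}(t-b)\,\nu_v(\mathrm db)\Bigr]\dd\rho\ge0.
\]
\end{lemma}

\begin{proof}
Translate values so that $u=0$. Write $q=\xi(0)$ and $Y_t(v)=\int_{b\ge0}(t-b)\,\nu_v(\mathrm db)$.
Since $\nu_v$ has mass at most $1/2$ and lies below $v$, we have $Y_t(v)\ge-(v-t)_+/2$. So for $\rho<q$ the integrand is at least $v/4+(v-t)_+/2\ge0$, which settles the case $\ell\le q$.
If $q=0$, then $H(0)=0$, so $v=0$ on $(0,\ell)$ and the integrand vanishes.

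Assume $0<q<\ell$. Then $H(0)=qQ_B(q)>0$, as $q$ is the smallest maximizer.
Rescaling values or ranks preserves the mass of each $\nu_v$ and multiplies the integral by a positive constant. We rescale so that $q=1$ and $Q_B(1)=1$. Now $H(0)=1$, and ranks may exceed $1$.

Put $W=\int_0^1Q_B(\rho)\dd\rho=1+\delta$, where $\delta\ge0$ is the buyers' rent at price $1$.
By Jensen's inequality, the ranks below $1$ contribute at least $W/4+(W-t)_+/2$.
Write the remaining ranks as $\rho=1+m$. It suffices to show
\begin{equation}\label{eq:goal}
 \int_0^{\ell-1}\Bigl[\tfrac34v-(v-t)_+-Y_t(v)\Bigr]\dd m\le\frac W4+\frac{(W-t)_+}2.
\end{equation}
Here $0\le v\le1/(1+m)$, because $H(0)=1$. Ranks with $v=0$ contribute zero and will be ignored.

\emph{Step 1: the offers of a value $v\in(0,1)$.}
We have $1\le X(v)\le1/v$, by~\eqref{eq:X} and $H(0)=1$. Define
\[
 r(v):=\frac{v\,(X(v)-1)}{1-v}\in[0,1].
\]
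On $(0,1)$, the function $Z(v)=1/X(v)=\sup_{s<1}(v-s)/H(s)$ is convex and nondecreasing, with $v\le Z(v)\le1$.
So $Z(v)-v$ is convex, nonnegative, and tends to $0$ at $1$. Both factors in
\[
 1-r(v)=\frac1{Z(v)}\cdot\frac{Z(v)-v}{1-v}
\]
are therefore nonnegative and nonincreasing. Hence $r$ is nondecreasing.
Also, $X(v)\ge1+m$ is equivalent to $v\le r(v)/(m+r(v))$. Consequently, for $m>0$,
\begin{equation}\label{eq:to-g}
 X(v)\ge1+m\quad\Longrightarrow\quad
 \tfrac34v-\tfrac12r(v)\bigl(t-\tfrac v2\bigr)\le g_t(m,r(v)).
\end{equation}

Next write $H(v)=1-v+h(v)$, where $h(v)=\int_0^v(1-\xi(b))\dd b$ has a nonnegative integrand.
The function $h$ is convex, $h(0)=0$, and $h(1)=H(1)\le\int(Q_B-1)_+\dd\rho=\delta$. Thus $0\le h(v)\le\delta v$.

Put $\zeta=h(v)/H(v)$. On $[0,v)$, split the numerator of the density of $\nu_v$ as $(X(v)-1)+(1-\xi(b))$. The first part is uniform and has mass $(1-\zeta)r(v)/2$. The second has mass $\zeta/2$. Therefore
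\begin{equation}\label{eq:Y}
 Y_t(v)\ge\tfrac12(1-\zeta)r(v)\bigl(t-\tfrac v2\bigr)+\tfrac12\zeta(t-v)
 =\tfrac12\tilde r\bigl(t-\tfrac v2\bigr)-\tfrac14\zeta v,
\end{equation}
where $\tilde r=(1-\zeta)r(v)+\zeta\in[r(v),1]$.
Since $v\le1/(1+m)$, we have $\zeta\le\delta v/(1-v+\delta v)\le\delta/(m+\delta)$. By~\eqref{eq:third},
\begin{equation}\label{eq:extra}
 \int_0^{\ell-1}\tfrac14\zeta v\dd m\le\frac1{160}+\frac{3\delta}4.
\end{equation}

\emph{Step 2: the case $t\le3/4$.}
By~\eqref{eq:Y}, the integrand of~\eqref{eq:goal} is at most $d(v,\tilde r)+\zeta v/4$, where
\[
 d(v,r):=(v\wedge t)-\tfrac14v-\tfrac12r\bigl(t-\tfrac v2\bigr).
\]
We claim that
\begin{equation}\label{eq:d}
 \int_0^{\ell-1}d(v,\tilde r)\dd m\le I(1)+\frac{1-t}2.
\end{equation}
For $t=0$ this holds because $d\le0$, so let $t>0$.
For $r\le1$, the function $d$ is nonincreasing in $v$ on $v\ge t$. For $v\le t$, it is nonincreasing in $r$. Hence $d(v,\tilde r)\le d(v',r(v'))$, where $v'=v\wedge t$.

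Set $r_1=r(t)$ and $m_1=X(t)-1=r_1(1-t)/t$.
By~\eqref{eq:X} and monotonicity, $X(v')\ge1+(m\vee m_1)$ and $r(v')\le r_1$. So~\eqref{eq:to-g} gives
\[
 d(v,\tilde r)\le\max_{0\le r\le r_1}g_t(m\vee m_1,r).
\]

First consider $0<m\le m_1$. We check that the maximum is at $r_1$, where $g_t(m_1,r_1)=t(3-r_1)/4$. We have
\[
 \partial_rg_t(m_1,r)=\frac14\Bigl(1+\frac{m_1(3-m_1)}{(m_1+r)^2}\Bigr)-\frac t2.
\]
If $m_1\ge3$, then $g_t(m_1,\cdot)$ is convex and vanishes at $0$. If $m_1<3$, it is concave, and its derivative at $r_1$ is $\frac t4\bigl(3(1-t)/r_1-t\bigr)\ge0$ because $t\le3/4$. In both cases the maximum is at $r_1$.
These ranks thus contribute at most
\[
 m_1\,\frac{t(3-r_1)}4=(1-t)\frac{r_1(3-r_1)}4\le\frac{1-t}2.
\]

For $m>m_1$, write $m=m_1+n/t$. If $r\le r_1$, then $t(m+r)=n+(1-t)r_1+tr\ge n+r$, so $g_t(m,r)\le t\,g_1(n,r)$. Since $\mathrm dm=\mathrm dn/t$, these ranks contribute at most $I(1)$. This proves~\eqref{eq:d}.

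Now $I(1)+1/160<1/4$. By~\eqref{eq:extra} and~\eqref{eq:d}, the left side of~\eqref{eq:goal} is at most $1/4+(1-t)/2+3\delta/4$, which equals the right side.

\emph{Step 3: the case $t\ge3/4$.}
The left side of~\eqref{eq:goal} is at most $A(t):=\int_0^{\ell-1}[\frac34v-Y_t(v)]\dd m$, which is affine and nonincreasing in $t$. The right side is affine on $[3/4,W]$ and constant afterwards. It therefore suffices to compare them at $t=3/4$ and at $t=W$.

At $t=3/4$ we have $t>v/2$, so we may replace $\tilde r$ by $r(v)$ in~\eqref{eq:Y}. Then~\eqref{eq:X}, \eqref{eq:to-g} and~\eqref{eq:extra} give
\[
 A(3/4)\le I(3/4)+\frac1{160}+\frac{3\delta}4\le\frac38+\frac{3\delta}4=\frac W4+\frac{W-3/4}2.
\]

At $t=W$ every offer contributes nonnegatively, so we keep only the uniform part of $\nu_v$. Using $X(v)-1\ge m$ and $H(v)\le W-v$, we get
\[
 Y_W(v)\ge\tfrac12r'\bigl(W-\tfrac v2\bigr),\qquad r':=\frac{mv}{W-v}.
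\]
Since $v=Wr'/(m+r')$, it follows that $\frac34v-Y_W(v)\le Wg_1(m,r')$. Hence $A(W)\le W\,I(1)\le W/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We cap each offer at its buyer's section of $\cD$, and then hand the largest offers to the highest buyers.

Give the pairs $(\rho,b)$ the measure $\nu_{Q_B(\rho)}(\mathrm db)\dd\rho$, of total mass at most $1/2$.
Let $y(\rho,b)$ be the length of the initial interval $\{\sigma:(\rho,\sigma)\in\cD,\ Q_S(\sigma)\le b\}$. Left-continuity of $Q_S$ gives $K(y(\rho,b))\le b\,y(\rho,b)$.
The pairs whose interval contains $\sigma$ have measure
\[
 k(\sigma):=\int_0^{\ell_B(\sigma)}\nu_v\bigl([c,\infty)\bigr)\dd\rho\le\tfrac12\ell_B(\sigma).
\]
Let $y^*(\rho)$ be the length of $\{\sigma:k(\sigma)>\rho\}$. Then $y^*$ is the nonincreasing rearrangement of $y$, so $K(y^*)$ and $K(y)$ have the same integral.
Moreover $y^*(\rho)\le\ell_S(\rho)$, and left-continuity lets us use the endpoint $\ell_S(\rho)$ in the definition of $P_B$. Therefore
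\begin{equation}\label{eq:PB}
\begin{aligned}
 P_B(\cD)&\ge\int_0^1\bigl(y^*(\rho)\,v-K(y^*(\rho))\bigr)\dd\rho\\
 &\ge\int_0^1\Bigl[\int_0^{k(\sigma)}v\dd\rho-\int_0^{\ell_B(\sigma)}\!\!\int_{b\ge c}b\,\nu_v(\mathrm db)\dd\rho\Bigr]\dd\sigma.
\end{aligned}
\end{equation}
The integrals converge absolutely, since each $b$ that appears lies between $c$ and $v$.

Fix $\sigma$ with $\ell=\ell_B(\sigma)>0$, and suppose first that $k=k(\sigma)>0$. Put $t=Q_B(k)$. Since $k<\ell$, we have $(k,\sigma)\in\cD$ and so $t\ge\hat c$.
As $\int_0^kv\dd\rho=kt+\int_0^\ell(v-t)_+\dd\rho$, the bracket in~\eqref{eq:PB} equals
\[
 \int_0^\ell\Bigl[(v-t)_++\int_{b\ge c}(t-b)\,\nu_v(\mathrm db)\Bigr]\dd\rho.
\]
Dropping the offers $b\in[c,\hat c)$ can only decrease this. By Lemma~\ref{lem:fixed} with $u=\hat c$, and by~\eqref{eq:xi}, the bracket is at least
\[
 \int_0^\ell(v-\hat c)\bigl(\tfrac34-\1\{\Phi(\rho)>\hat c\}\bigr)\dd\rho.
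\]
If $k=0$, the bracket is zero, and the same bound follows by letting $t\to\infty$ in Lemma~\ref{lem:fixed}.
Integrate over $\sigma$ and add $\int_\cD(\hat c-c)\ge\frac34\int_\cD(\hat c-c)$.
\end{proof}

\section{A Tight Reduction to Bilateral Trade}

In bilateral trade, suppose an indifferent proposer makes the optimal offer that trades least often. This is the convention of~\cite{SC26}. By~\eqref{eq:xi} and its reflection, the worst-case fraction of the random offerer is
\[
 \gRO:=\inf\frac{\E\bigl[(v-c)\bigl(\1\{\Phi>c\}+\1\{v>\Psi\}\bigr)\bigr]}{2\,\E[(v-c)_+]}.
\]
The infimum is over independent nonnegative integrable $v,c$ with $\E[(v-c)_+]>0$.
Theorem~\ref{thm:main} gives $\gRO\ge3/8$, and Shang and Chen~\cite[Theorem~4.5]{SC26} prove $\gRO<0.436944$. Below we use only that $\lambda:=2\gRO\le1$.

\begin{theorem}[Tight reduction]\label{thm:tight}
In every finite unconstrained matching market with independent nonnegative types of finite mean, and for every tie-breaking order,
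\[
 \E[\GFT(\GRO)]\ge\gRO\,\FB.
\]
No larger constant has this property.
\end{theorem}

The last sentence follows by taking a single edge and breaking ties toward the empty matching.
For the inequality, we first extend the bilateral guarantee to agents with outside options. We then show that each edge of an unconstrained market is such an instance.

\subsection{Bilateral trade with outside options}

Let $v,c$ be independent and integrable. Let $\alpha\in[-\infty,\infty)$ and $\beta\in(-\infty,\infty]$ satisfy $v\ge\alpha$ and $c\le\beta$ almost surely.
A proposing seller can fall back on selling at $\alpha$, and a proposing buyer on buying at $\beta$. Define
\begin{equation}\label{eq:L}
\begin{aligned}
 L(v,c;\alpha,\beta):=\E\Bigl[&(\alpha-c)_++\bigl(v-(c\vee\alpha)\bigr)\1\{\Phi>c\vee\alpha\}\\
 &+(v-\beta)_++\bigl((v\wedge\beta)-c\bigr)\1\{v\wedge\beta>\Psi\}-\lambda(v-c)_+\Bigr].
\end{aligned}
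\end{equation}
This is invariant under the reflection $(v,c,\alpha,\beta)\mapsto(-c,-v,-\beta,-\alpha)$.
For nonnegative types, $L(v,c;-\infty,\infty)\ge0$ by the definition of $\gRO$.

\begin{lemma}[Pooling]\label{lem:pool}
If $L(v,c;\alpha,\beta)<0$, then $L(v,c';-\infty,\beta)<0$ for some integrable cost $c'$ that takes values in the convex hull of the support of $c$.
\end{lemma}

\begin{proof}
Taking expectations over $v$ only, define
\begin{align*}
 U(a)&:=\E[(v-a)_+],\\
 N(a)&:=\E[(v-a)\1\{\Phi>a\}]-\lambda U(a),\\
 T(a,b)&:=\E\bigl[(v-\beta)_++((v\wedge\beta)-a)\1\{v\wedge\beta>b\}\bigr].
\end{align*}
The function $U$ is convex and nonincreasing. We have $T(a,b)\ge U(b)$ for $a\le b$, and $T(a,a)=U(a)$ for $a\le\beta$.
Since $v\ge\alpha$, we also have $U(c)=U(c\vee\alpha)+(\alpha-c)_+$. As $\lambda\le1$, it follows that
\begin{equation}\label{eq:NT}
 L(v,c;\alpha,\beta)\ge\int_0^1\bigl[N(Q_S(\sigma)\vee\alpha)+T(Q_S(\sigma),\Psi(\sigma))\bigr]\dd\sigma,
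\end{equation}
with equality when $\alpha=-\infty$.

Let $c_{\min}$ and $c_{\max}$ be the essential infimum and supremum of $c$. Consider the average virtual cost
\[
 \bar c(s):=\frac{\underline K(s)}s=\frac1s\int_0^s\Psi(\sigma)\dd\sigma.
\]
It is continuous and nondecreasing.
The bounds $\int_0^sQ_S\le\underline K(s)\le K(s)$ show that $\bar c\le Q_S$ and that $\bar c(s)\to c_{\min}$ as $s\to0$.
The curve $K$ is bounded below and tends to $c_{\max}$ at $1$. Comparison with sufficiently steep lines shows that $\underline K$, and hence $\bar c$, has the same limit there.

If $\alpha\le c_{\min}$, take $c'=c$.
If $\alpha\ge c_{\max}$, then~\eqref{eq:NT} and Jensen's inequality give $L\ge-\lambda U(\alpha)+U(c_{\max})\ge0$, contrary to the assumption.
So assume $c_{\min}<\alpha<c_{\max}$, and fix $0<\varepsilon<-L(v,c;\alpha,\beta)$.

On $J=[\alpha,c_{\max}]\cap\R$, the function $N$ is at least $-U(\alpha)$. Choose $t\in J$ with $N(t)\le\inf_JN+\varepsilon$, and then $s\in(0,1]$ with $\bar c(s)=t$.
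Let $c'$ have the quantile function equal to $t$ for $\sigma\le s$ and to $Q_S(\sigma)$ for $\sigma>s$. It is nondecreasing, because
\begin{equation}\label{eq:above}
 Q_S(\sigma)\ge\bar c(\sigma)\ge t\ge\alpha\qquad\text{for }\sigma>s.
\end{equation}

We claim that the ironed cost curve of $c'$ is $\max\{t\sigma,\underline K(\sigma)\}$. This function equals $t\sigma$ on $[0,s]$ and $\underline K$ on $[s,1]$, so it is a convex minorant of the new cost curve.
Let $C$ be any other convex minorant. Then $C(\sigma)\le t\sigma$ on $[0,s]$, and in particular $C(s)\le\underline K(s)$. So the function equal to $\underline K$ on $[0,s]$ and to $C\vee\underline K$ on $[s,1]$ is a convex minorant of $K$. This forces $C\le\underline K$ on $[s,1]$ and proves the claim.
Thus the ironed virtual cost of $c'$ is $t$ below rank $s$ and is $\Psi$ above it.

By~\eqref{eq:above}, the ranks above $s$ contribute the same amount to the integral in~\eqref{eq:NT} and to $L(v,c';-\infty,\beta)$.
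The ranks below $s$ contribute $s(N(t)+U(t))$ to the latter. Since $Q_S(\sigma)\vee\alpha\in J$, they contribute to the former at least
\[
 s(N(t)-\varepsilon)+\int_0^sU(\Psi(\sigma))\dd\sigma\ge s\bigl(N(t)+U(t)\bigr)-\varepsilon,
\]
by Jensen's inequality. Hence $L(v,c';-\infty,\beta)\le L(v,c;\alpha,\beta)+\varepsilon<0$.
\end{proof}

\begin{proposition}[Outside options]\label{prop:outside}
If $v,c$ are independent, nonnegative and integrable, with $v\ge\alpha$ and $c\le\beta$ almost surely, then $L(v,c;\alpha,\beta)\ge0$.
\end{proposition}

\begin{proof}
Otherwise Lemma~\ref{lem:pool} gives $c'$ with $L(v,c';-\infty,\beta)<0$. Its reflection then gives $v'$ with $L(v',c';-\infty,\infty)<0$. Both new types stay in the convex hulls of the old supports, so they are nonnegative. This contradicts the definition of $\gRO$.
\end{proof}

\subsection{Unconstrained matching markets}

Fix an unconstrained market, an edge $e=(i,j)$, and the other ranks $\omega$. Write $\cD=\cD_e^\omega$.
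By Proposition~\ref{prop:matroid}, both sides are substitutes, so Lemma~\ref{lem:credit} and its reflection both apply.
The reflection concerns the \emph{effective value} $\hat v_e$, the smaller of $v_i$ and seller $j$'s critical virtual cost in GBOM. It gives $c_j\le\hat v_e\le v_i$ on first-best edges, and
\begin{equation}\label{eq:mirror}
 \GFT(\GBOM)\ge\sum_{e=(i,j)\in M^*}\Bigl(v_i-\hat v_e+(\hat v_e-c_j)\1\{\hat v_e>\Psi_j\}\Bigr).
\end{equation}

\begin{lemma}[Structure of an edge]\label{lem:structure}
Let $I_B$ and $I_S$ be the projections of $\cD$ on the buyer and seller ranks.
\begin{enumerate}
\item[(i)] Every point of $I_B\times I_S$ with $v>c$ lies in $\cD$.
\item[(ii)] There are $\alpha,\beta$, depending only on $e$ and $\omega$, with $\hat c_e=c\vee\alpha$ and $\hat v_e=v\wedge\beta$. They satisfy $v\ge\alpha$ on $I_B$ and $c\le\beta$ on $I_S$.
\end{enumerate}
\end{lemma}

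\begin{proof}
(i) Let $(\rho,\sigma')$ and $(\rho',\sigma)$ lie in $\cD$.
The ranking of the matchings that cover both $i$ and $j$ does not depend on their two types. So both points select the same matching $M_e\ni e$, which is the best of that class.

At $(\rho,\sigma)$, the comparison of $M_e$ with a matching that covers $i$ but not $j$ is the same as at $(\rho',\sigma)$. Its comparison with a matching that covers $j$ but not $i$ is the same as at $(\rho,\sigma')$.
A matching that covers neither is strictly improved by adding $e$, since $v>c$. Hence $M_e$ is selected at $(\rho,\sigma)$.

(ii) Regard buyer $i$'s critical score in GSOM as a function $\theta(c)$ of seller $j$'s cost $c\in\R$. It is nondecreasing by Proposition~\ref{prop:matroid}. Let $\alpha=\lim_{c\to-\infty}\theta(c)$.
We have $\theta=V_0-V_1$, where $V_0(c)$ is the best score of a matching that omits $i$, and $V_1(c)$ is the best score of a matching that covers $i$, not counting her own score.

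Let $a$ be the best score of a matching that omits both $i$ and $j$. Adding $e$ gives $V_1(c)\ge a-c$.
If $\theta(c)>c$, then $V_0(c)>a$, so a matching attaining $V_0(c)$ covers $j$.
For $c'<c$, this gives $V_0(c')\ge V_0(c)+c-c'$, whereas $V_1(c')\le V_1(c)+c-c'$. Thus $\theta(c')\ge\theta(c)$, and monotonicity yields $\theta(c)=\alpha$.
If instead $\theta(c)\le c$, then $\alpha\le c$. In both cases $\hat c_e=c\vee\theta(c)=c\vee\alpha$.

Each $\rho\in I_B$ belongs to a point of $\cD$, and there $v\ge\hat c_e\ge\alpha$. The statements about $\beta$ follow by reflection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For given $e$ and $\omega$, let $f_e^\omega(\rho,\sigma)$ be the expression inside the expectation in~\eqref{eq:L}, with $\alpha,\beta$ from Lemma~\ref{lem:structure}.
By Lemma~\ref{lem:credit}, inequality~\eqref{eq:mirror} and Proposition~\ref{prop:known},
\[
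 2\,\E[\GFT(\GRO)]-\lambda\FB\ge\sum_{e\in E}\E_\omega\int_{\cD_e^\omega}f_e^\omega\dd\rho\dd\sigma.
\]
We show that each integral is nonnegative. We may assume $\cD\ne\varnothing$.
At a point of $(I_B\times I_S)\setminus\cD$, Lemma~\ref{lem:structure} gives $\alpha\le v\le c\le\beta$. Since $\Phi\le v$ and $\Psi\ge c$, the function $f_e^\omega$ vanishes there. So we may integrate over the whole rectangle $I_B\times I_S$.

Conditioned on this rectangle, the two types are independent and satisfy the hypotheses of Proposition~\ref{prop:outside}. It remains to compare their ironed virtual types with the original ones.

Conditioning on $I_B$ restricts the monopoly problem to quantities $q\le|I_B|$. The smallest maximizer of the restricted problem is at most $\xi(u)$: it equals $\xi(u)$ if $\xi(u)\le|I_B|$, and otherwise it is at most $|I_B|<\xi(u)$.
By~\eqref{eq:xi}, conditioning can only lower the ironed virtual value. Likewise, it can only raise the ironed virtual cost.
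Each indicator in~\eqref{eq:L} has a nonnegative coefficient wherever it equals one. Therefore the integral of $f_e^\omega$ is at least $|I_B|\,|I_S|$ times the value of $L$ for the conditional instance, and that value is nonnegative.
\end{proof}

\section{Conclusion}

The factor $1/e$ for GRO requires the substitutes property to fail on both sides of the market. If it holds on either side, GRO obtains at least $3/8$ of first-best GFT. If all matchings are feasible, its worst case is exactly the bilateral one.

We have not determined the numerical value of $\gRO$, and we do not claim that $3/8$ is optimal. The exact reduction is proved only for unconstrained markets, since Lemma~\ref{lem:structure} uses the freedom to add an edge between two unmatched agents. We do not know whether it extends to a cap on the number of trades, or whether GRO beats $1/e$ on arbitrary graphs with matroid constraints on both sides.

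\end{document}
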